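# One spike too many: WAIC for high-dimensional covariance with the generalized shrinkage inverse-Wishart prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized shrinkage inverse-Wishart (gSIW) prior takes the number of spiked eigenvalues as an input, and its authors recommend choosing that number by WAIC. We determine what WAIC selects when $p/n\to\infty$, the noise is isotropic, and the shape parameters of the non-spiked eigenvalues are large, as they are in the asymptotic theory of this prior.

There are two phase transitions. If $p$ is much smaller than $n^{4/3}$, WAIC selects the largest candidate. Between $n^{4/3}$ and $c_*n^3$ it selects exactly one spike too many. Above $c_*n^3$ it is consistent. For strong spikes $c_*=(\log 2)^2/4$, and the first transition is described by the Airy$_1$ point process.

The usual Monte Carlo version of WAIC has a different limit: it counts the spikes that exceed $2p/n$ times the noise variance. Reducing the weight of its penalty makes it consistent.

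## 1 Introduction

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$. In the spiked model of Johnstone (2001), a few eigenvalues of $\Sigma$ stand above the rest, and inference about them starts by deciding how many there are.

In the frequentist literature, Bai and Ng (2002) and Ahn and Horenstein (2013) gave consistent estimators of the number of factors. Bai, Choi and Fujikoshi (2018) determined when AIC and BIC are consistent if $p/n$ has a positive finite limit. In the Bayesian literature, Minka (2000) approximated the marginal likelihood, and Lee et al. (2024) proved consistency of a BIC-type posterior for $p>n$. All these criteria are explicit functions of the sample eigenvalues.

Berger, Sun and Song (2020) introduced the shrinkage inverse-Wishart prior. Kim et al. (2025) gave each eigenvalue its own shape parameter and showed that the resulting gSIW prior corrects the bias of the sample spikes described by Wang and Fan (2017). Their theory takes the number of spikes as known. For practice they recommend the criterion WAIC of Watanabe (2010), on empirical grounds.

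Watanabe's theory treats a fixed model, and Okuno and Yano (2023) studied the WAIC penalty in overparameterized linear regression. Vehtari, Gelman and Gabry (2017) found empirically that WAIC is unreliable when single observations are influential. To our knowledge, the choice made by WAIC has not been determined for any spiked covariance model with $p/n\to\infty$.

In this paper, we determine it for the gSIW prior. The explanation lies in the fit term of WAIC, which uses each observation twice. Two copies of a noise vector create an eigenvalue near $2p$ in the scatter matrix, whose other noise eigenvalues are near $p$. A prior with one spare spike is rewarded for fitting this artificial eigenvalue, once for each observation. The penalty for the spare spike has order $\sqrt{p/n}$ on the same scale, and it catches up only when $p$ has order $n^3$.

Section 2 describes the posterior and the criteria. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

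## 2 Generalized shrinkage inverse-Wishart posterior and its WAIC

### 2.1 Notation

We write $x_n\prec y_n$ if $x_n/y_n\to0$, and use $\vee$ and $\wedge$ for maximum and minimum. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Inequalities between symmetric matrices refer to the semidefinite order. Integrals over $O(p)$ use the Haar probability measure. The positive constants $c,C$ do not depend on $n$, and "with high probability" means with probability tending to one.

Let $S=n^{-1}\sum_iX_iX_i^T$. Let $w_1>\dots>w_n$ be the nonzero eigenvalues of $nS$, put $W=\operatorname{diag}(w_1,\dots,w_n)$, and write $nS=Q\operatorname{diag}(W,0)Q^T$.

### 2.2 Prior and posterior

Write $\Sigma=U\Lambda U^T$ with unordered eigenvalues $\lambda_l$. The gSIW prior analysed by Kim et al. (2025) makes $U$ Haar distributed and gives the $\lambda_l$ independent densities proportional to $\lambda_l^{-a_l}e^{-h/(2\lambda_l)}$. The prior with $k$ spikes has
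$$a_1\le\dots\le a_k\le a_{k+1}=\dots=a_n\le a_{n+1}=\dots=a_p .$$
Put $\alpha_l=a_l+n/2-1$, $A=\alpha_n$, $\Gamma=Q^TU$ and $c_l=h+\sum_{a\le n}w_a\Gamma_{al}^2$. The posterior density is
$$\pi(\Lambda,\Gamma\mid X)\propto\prod_{l=1}^p\lambda_l^{-\alpha_l-1}e^{-c_l/(2\lambda_l)}.\tag{1}$$
Thus $\Gamma$ has density proportional to $\prod_lc_l^{-\alpha_l}$. The variables $g_l=c_l/(2\lambda_l)$ are independent $\mathrm{Gamma}(\alpha_l,1)$ variables, independent of $\Gamma$.

### 2.3 Choice of the number of spikes

Let $\ell_i$ be the $N(0,\Sigma)$ log-density at $X_i$, and let $\mathbb E_k$ and $\operatorname{Var}_k$ refer to (1) with $k$ spikes. The recommended estimator $\hat k$ minimizes
$$\mathrm{WAIC}(k)=-2\sum_{i=1}^n\log\mathbb E_ke^{\ell_i}+2\sum_{i=1}^n\operatorname{Var}_k\ell_i$$
over $1\le k\le K$.

In computations, the moments are replaced by Monte Carlo estimates. Let $\ell_{i1},\dots,\ell_{iN}$ be the values of $\ell_i$ at $N$ independent posterior draws, with sample variance $\hat\sigma_i^2$. Let $\tilde k_\beta$ minimize
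$$\widehat{\mathrm{WAIC}}_\beta(k)=-2\sum_{i=1}^n\log\Big(\frac1N\sum_{r=1}^Ne^{\ell_{ir}}\Big)+2\beta\sum_{i=1}^n\hat\sigma_i^2 .$$
The usual choice is $\beta=1$.

## 3 Main Results

Let the true covariance $\Sigma_0$ have ordered eigenvalues $\lambda_{0,l}$ and $k_0$ spikes. We assume the following conditions, in which $\delta_0,\kappa>0$ are fixed.

- **A1.** $n\to\infty$ and $p/n\to\infty$. The integers $k_0\ge1$ and $K\ge k_0+2$ are fixed.
- **A2.** $\lambda_{0,k_0+1}=\dots=\lambda_{0,p}=1$.
- **A3.** $\lambda_{0,s}/\lambda_{0,s+1}\ge1+\delta_0$ for $s\le k_0$, and $\lambda_{0,1}\le n^C$.
- **A4.** $p/(n\lambda_{0,s})\to d_s\in[0,\infty)$ for $s\le k_0$.
- **A5.** The scale $h>0$ is fixed. The parameters $a_n,a_p$ are nonrandom, do not depend on $k$, and satisfy
$$a_n\ge n^{3/2}p\vee n^{3+\kappa},\qquad 2a_n\le a_p\le n^C .$$
The parameters $0<a_1\le\dots\le a_k$ may depend on $k$ and $W$, and $a_k\le n\sqrt p$ with high probability.

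Condition A2 is the noise structure in both simulation designs of Kim et al. (2025), and any fixed noise variance reduces to it by rescaling. Their convergence theorems assume $a_n\succ n^{3/2}p$, which implies our lower bound on $a_n$ whenever $p\ge n^{3/2+\kappa}$. Their bias-correcting choice $a_s=2+n\bar w/\{2(w_s-\bar w)\}$, with $\bar w$ the mean of $w_{k+1},\dots,w_n$, is $O_p(\sqrt{np})$ and satisfies A5.

The proof reduces WAIC to two statistics. Let $w_s^{(i)}$ be the $s$-th eigenvalue of $nS+X_iX_i^T$, the scatter matrix with observation $i$ duplicated. Define
$$G_s=\sum_{i=1}^n\log\frac{w_s^{(i)}+h}{w_s+h},\qquad \Delta_k=\frac1n\sum_{s=1}^k\sum_{b=k+1}^n\frac{w_s}{w_s-w_b}.$$
Put $\varepsilon_n=n\sqrt{p/A}\,\log^2n$. Throughout, $C_n$ denotes a random quantity that does not depend on $k$ and may change from line to line.

**Lemma 3.1.** *Under A1–A5, for $k\le K$,*
$$\sum_i\log\mathbb E_ke^{\ell_i}=C_n+A\Big\{\sum_{s\le k}G_s+o_p(1)\Big\},\qquad \sum_i\mathbb E_k\ell_i=C_n+A\{k+o_p(1)\}.$$

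**Lemma 3.2.** *Under A1–A5, for $k\le K$,*
$$\sum_i\operatorname{Var}_k\ell_i=A\{n+2(\Delta_k-k)+o_p(\Delta_k)+O_p(\varepsilon_n)\}.$$

Lemma 3.2 is the main technical step. Its leading term $An$ does not depend on $k$, so the comparison rests on the next term.

Let $\mathcal A_1>\mathcal A_2>\cdots$ be the Airy$_1$ point process, the edge limit of the Gaussian orthogonal ensemble. With $1/0=\infty$, put
$$c_*=\tfrac14\log^2\{2\wedge(1+1/d_{k_0})\}.$$

**Theorem 3.3.** *Assume A1–A5.*

1. *If $p\prec n^{4/3}$, then $P(\hat k=K)\to1$.*
2. *If $p/n^{4/3}\to\vartheta\in(0,\infty)$, then $\hat k-k_0$ converges in distribution to*
$$\operatorname*{argmin}_{1\le j\le K-k_0}(\mathcal A_j+2\vartheta j).$$
3. *If $p\succ n^{4/3}$ and $\limsup p/n^3<c_*$, then $P(\hat k=k_0+1)\to1$.*
4. *If $\liminf p/n^3>c_*$, then $P(\hat k\le k_0)\to1$. If also $a_n\ge n^{2+\kappa}p$, then $P(\hat k=k_0)\to1$.*

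In fixed dimension, criteria of AIC type overfit with a limiting probability between zero and one. Here the probability of a correct choice tends to zero for all $p$ below $c_*n^3$. Stronger spikes do not help, since $c_*=(\log2)^2/4\approx0.12$ whenever $d_{k_0}\le1$.

The reward for the spare spike comes from a region of very small posterior probability. Polynomially many draws do not reach that region, and the computed criterion behaves differently.

**Theorem 3.4.** *Assume A1–A5, $a_n\ge n^{2+\kappa}p$ and $n^4\le N\le n^C$. If no $d_s$ equals $1/2$, then*
$$P\big(\tilde k_1=1\vee\#\{s\le k_0:d_s<1/2\}\big)\to1 .$$

The computed WAIC therefore does not overfit, but it misses spikes below $2p/n$. This loss can be avoided.

**Corollary 3.5.** *Assume A1–A5, $a_n\ge n^{2+\kappa}p$ and $n^4\le N\le n^C$. If $\sqrt{n/p}\prec\beta\prec1$, for example $\beta=(n/p)^{1/4}$, then $P(\tilde k_\beta=k_0)\to1$.*

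## 4 Conclusion

Under the gSIW prior, exact WAIC overestimates the number of spikes until $p$ reaches an explicit multiple of $n^3$. Its Monte Carlo version succeeds for strong spikes because it fails to approximate the exact criterion.

Our results concern isotropic noise, a fixed candidate set, independent posterior draws and large $a_n$. They do not cover the value $a_n=p/2$ used in the simulations of Kim et al. (2025), and we report no numerical experiments. Whether the same transitions occur for that value remains open.

## Appendix

Write the $n\times p$ data matrix as $X=VW^{1/2}Q_1^T$, where $Q_1$ consists of the first $n$ columns of $Q$, with random signs. Then $V$ is Haar distributed on $O(n)$ and independent of $W$. Denote its rows by $v_i^T$.

### Asymptotic properties of the sample eigenvalues

We use three known facts about an $n\times p$ standard Gaussian matrix $Y$ with $p/n\to\infty$.

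- **F1.** Its singular values lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **F2.** The empirical spectral distribution of $(YY^T-pI)/\sqrt{np}$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).
- **F3.** Centered at $(\sqrt n+\sqrt p)^2$ and divided by $p^{1/2}n^{-1/6}$, any fixed number of top eigenvalues of $YY^T$ converge jointly to $\mathcal A_1,\mathcal A_2,\dots$ (Ramírez, Rider and Virág, 2011).

Part (b) of the next lemma is a simple case of eigenvalue sticking (Bloemendal et al., 2016). Parts (c) and (d) use integration by parts in the eigenvalue density, a standard device for log-gases (Johansson, 1998).

**Lemma A.1.** *Assume A1–A4.*

*(a) $w_s=p+n\lambda_{0,s}(1+o_p(1))$ for $s\le k_0$, and $\max_{b>k_0}|w_b-p|\le3\sqrt{np}$ with high probability.*

*(b) The variables $n^{1/6}p^{-1/2}\{w_{k_0+j}-(\sqrt{n-k_0}+\sqrt{p-k_0})^2\}$, $j\le K$, converge jointly to $\mathcal A_j$.*

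*(c) $\Delta_k=k+\sum_{s\le k}d_s+o_p(1)$ for $k\le k_0$, and $\Delta_k=(k-k_0+o_p(1))\sqrt{p/n}$ for $k_0<k\le K$.*

*(d) Let $n_a(\eta)=\#\{b\ne a:|w_a-w_b|\le\eta\}$. Then $E\sum_an_a(\eta)^2\le Cn^2\eta^2/p$ for all $\eta>0$.*

*Proof.* Write $XX^T=YY^T+FF^T$, where $Y$ is $n\times(p-k_0)$ standard Gaussian and $F$ has $k_0$ independent $N(0,\lambda_{0,s}I_n)$ columns. The nonzero eigenvalues of $FF^T$ are $n\lambda_{0,s}(1+o_p(1))$, and $n\lambda_{0,s}\ge cp$. Weyl's inequalities and F1 give (a), which gives (c) for $k\le k_0$.

For (b), let $\mu_1>\mu_2>\cdots$ be the eigenvalues of the compression of $XX^T$ to the orthogonal complement of the columns of $F$. This compression is a white Wishart matrix, and $w_{k_0+j}\le\mu_j$ by interlacing.

Next compress $XX^T$ to the span of the columns of $F$ and the eigenvectors for $\mu_1,\dots,\mu_j$. The first diagonal block is at least $(\mu_1+cp)I$ with high probability. The off-diagonal entries are conditionally centered Gaussian with variance at most $\mu_1$, and hence are $O_p(\sqrt p)$. Taking a Schur complement gives $w_{k_0+j}\ge\mu_j-O_p(1)$. Now F3 proves (b).

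The density of $(w_1,\dots,w_n)$ is proportional to
$$\prod_{a<b}(w_a-w_b)\prod_aw_a^{(p-n-1)/2}J(w),\qquad J(w)=\int\exp\Big(-\frac12\sum_aw_aq_a^T\Sigma_0^{-1}q_a\Big)dQ,$$
where $q_a$ are the columns of $Q$. It vanishes on the boundary of the ordered cone. For a bounded smooth vector field $\phi$ with bounded derivatives, therefore,
$$E\sum_a\Big[\partial_a\phi_a+\phi_a\Big\{\sum_{b\ne a}\frac1{w_a-w_b}+\frac{p-n-1}{2w_a}+\partial_a\log J\Big\}\Big]=0.\tag{2}$$

Let $k>k_0$. Choose $c$ so that $w_{k_0}\ge(1+2c)p$ with high probability. Take $\phi_s=w_s\chi(w_s/p)$ for $s\le k$ and $\phi_b=0$ for $b>k$, where $\chi$ decreases smoothly from $1$ to $0$ on $[1+c,1+2c]$. The derivative terms in (2), and the terms from pairs within $\{1,\dots,k\}$, are bounded. Moreover,
$$-2w_s\partial_s\log J=E[w_sq_s^T\Sigma_0^{-1}q_s\mid W]\le E[\|X\Sigma_0^{-1/2}\|^2\mid W].$$
Since $\sum_{s\le k}\chi(w_s/p)\to k-k_0$ in probability, F1 yields
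$$E\sum_{s\le k<b}\frac{\phi_s}{w_s-w_b}\le(k-k_0+o(1))\sqrt{np}.$$

By (b), F2 and interlacing, this nonnegative sum is at least $(k-k_0-o_p(1))\sqrt{np}$. Indeed, the semicircle integral of $(2+\eta-x)^{-1}$ tends to $1$ as $\eta\downarrow0$. The two bounds force convergence in probability. The terms with $s\le k_0$ contribute $O_p(1)$ to $\Delta_k$, so (c) follows.

For (d), take $\phi_a=\sum_{b\ne a}\psi(w_a-w_b)$ with $\psi(u)=u/(u^2+\eta^2)$. Because $\log J$ is symmetric and convex, $\sum_a\phi_a\partial_a\log J\ge0$. Also $\sum_a\phi_a/w_a\ge-\sum_{a<b}(w_aw_b)^{-1}$.

The other terms of (2) group into pairs and triples. An ordered pair at distance $u$ contributes
$$\psi'(u)+\psi(u)/u=2\eta^2/(u^2+\eta^2)^2 .$$
A triple with consecutive distances $u,v$ contributes
$$\frac{(u+v)^2\psi(u+v)-u^2\psi(u)-v^2\psi(v)}{uv(u+v)}.$$
This is nonnegative because $u\psi(u)$ increases. It is at least $\eta^{-2}$ when $u+v\le\eta$, because $\psi$ increases on $[0,\eta]$.

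Hence the expected number of pairs and triples of diameter at most $\eta$ is at most $C\eta^2p\,E(\operatorname{tr}W^{-1})^2$. Since $\Sigma_0\ge I$, each diagonal entry of $(XX^T)^{-1}$ is bounded by an inverse $\chi^2_{p-n+1}$ variable. So $E(\operatorname{tr}W^{-1})^2\le Cn^2/p^2$, and applying the count at $2\eta$ proves (d). ∎

**Lemma A.2.** *Under A1–A4, $G_s\ge0$ for all $s$, and*

*(a) $G_s\ge2d_s+\frac12-o_p(1)$ for $s\le k_0$;*

*(b) $G_{k_0+1}=n(2\sqrt{c_*}+o_p(1))$;*

*(c) $G_s=\frac np(w_{s-1}-w_s)+o_p(n^{5/6}p^{-1/2})$ for $k_0+2\le s\le K$.*

*Proof.* The $w_s^{(i)}$ are the eigenvalues of $W+W^{1/2}v_iv_i^TW^{1/2}$. With $w_0=\infty$, $w_s^{(i)}$ is the unique solution in $(w_s,w_{s-1})$ of
$$\Phi_i(\mu):=\sum_a\frac{v_{ia}^2w_a}{\mu-w_a}=1,$$
and $\Phi_i$ decreases on that interval. With high probability $\max_{i,a}v_{ia}^2\le C\log n/n$, so the following estimates are uniform in $i$.

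(a) Put $y=2d_s+\frac12$. Then $\Phi_i(w_s(1+yv_{is}^2))=y^{-1}+d_s+o_p(1)$, and $y^{-1}+d_s\ge\sqrt2-\frac14>1$. Hence $w_s^{(i)}\ge w_s(1+yv_{is}^2)$. Sum the logarithms and use $\sum_iv_{is}^2=1$.

(b) For fixed $1<x<1+1/d_{k_0}$, we have $\Phi_i(xp)=(x-1)^{-1}+o_p(1)$. Thus $w_{k_0+1}^{(i)}/p\to2\wedge(1+1/d_{k_0})$, while $w_{k_0+1}/p\to1$.

(c) Put $\mu=w_{s-1}-p^{1/2}n^{-1/3}$, which exceeds $w_s$ with high probability by Lemma A.1(b). The negative terms of $\Phi_i(\mu)$ total $O_p(p^{1/2}n^{-2/3}\log n)$, and the positive terms total at least $c\sqrt{p/n}$. Hence $\mu<w_s^{(i)}<w_{s-1}$, which gives (c). ∎

### Properties of the posterior

Let $\gamma_k=1-w_{k+1}/w_k$. By Lemma A.1, the following hold with high probability:

- $|w_b-p|\le3\sqrt{np}$ for $b>k_0$, $(1+c)p\le w_{k_0}\le w_1\le n^C$, and $a_k\le n\sqrt p$.
- For $k\le k_0$, $\gamma_k\ge c$ and $\Delta_k\asymp1$.
- For $k_0<k\le K$, $\gamma_k\ge n^{-1/6}p^{-1/2}/\log n$ and $\Delta_k\asymp\sqrt{p/n}$.

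Summing Lemma A.1(d) over $O(\log n)$ dyadic scales and using Markov's inequality, we may also assume
$$\sum_a\sup_{t\ge1}\{n_a(tp/\sqrt A)/t\}^2\le(n^2p/A)\log^2n.\tag{3}$$

Fix such a $W$ and a candidate $k$, and write $\mathbb E=\mathbb E_k$. *Overwhelming probability* means posterior probability at least $1-e^{-cn}$. Each fixed moment of the variables below is bounded by a power of $n$, so the exceptional events contribute $o(1)$ to expectations.

Put $z_l=W^{1/2}(\Gamma_{1l},\dots,\Gamma_{nl})^T$. Then $c_l=h+|z_l|^2$, $\sum_lz_lz_l^T=W$, and
$$\ell_i=-v_i^TMv_i+\frac12\sum_{l=1}^p\log\frac{g_l}{\pi c_l},\qquad M=\sum_{l=1}^p\frac{z_lz_l^T}{2\lambda_l}.\tag{4}$$
The posterior (1) depends on the data only through $W$. We may therefore average over $V$ independently of it, and we denote this average by $E_V$.

The next lemma bounds a normalizing constant by the volume of a small ball, as Kim et al. (2025) do.

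**Lemma A.3.** *Let $m\in\{n,p\}$. Let $T$ be a symmetric $m\times m$ matrix with eigenvalues $t_1\ge\dots\ge t_m$ in $[h,n^C]$, where $t_l=h$ for $l>n$. For $O=(o_1,\dots,o_m)\in O(m)$, put $\mathcal H=\sum_l\alpha_l\log(o_l^TTo_l/t_l)$. Then, for $1\le j<m$,*
$$\mathcal H\ge(\alpha_{j+1}-\alpha_j)\sum_{l>j}\log\frac{o_l^TTo_l}{t_l}\ge0,\qquad\int e^{-\mathcal H}dO\ge e^{-Cnm\log n}.$$
*Consequently, under the density proportional to $e^{-\mathcal H}$, $\mathcal H\le C'nm\log n$ with probability at least $1-e^{-n}$.*

*Proof.* Hadamard's inequality and interlacing show that every tail sum of the logarithms is nonnegative. Summation by parts gives the first claim.

Take $T$ diagonal. For a large constant $C''$, we have $\mathcal H\le1$ whenever the first $n$ rows of $O$ are within $\eta=n^{-C''}$ of $(I_n,0)$. The set of orthonormal $n$-frames is covered by $(3\sqrt n/\eta)^{nm}$ balls of radius $\eta$ centered on it, all of equal measure. This gives the second claim. ∎

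We now separate the last $p-n$ columns. Put
$$R=\sum_{l>n}z_lz_l^T,\qquad M_0=\sum_{l>n}\frac{z_lz_l^T}{2\lambda_l},\qquad T_R=W+hI-R .$$
Let $\mathcal F$ be generated by $(\lambda_l,z_l)_{l>n}$, and let $Z(\alpha,W)=\int\prod_lc_l^{-\alpha_l}d\Gamma$.

**Lemma A.4.** *(a) We have $M=D_R\widetilde MD_R+M_0$, where*
$$D_R=(I-hT_R^{-1})^{1/2},\qquad\widetilde M=\sum_{l\le n}g_lu_lu_l^T,\qquad u_l=T_R^{1/2}o_l/\sqrt{c_l}.$$
*Here $c_l=o_l^TT_Ro_l$. Given $\mathcal F$, the matrix $O=(o_1,\dots,o_n)$ has density proportional to $\prod_{l\le n}c_l^{-\alpha_l}$ on $O(n)$.*

*(b) With overwhelming probability, $\operatorname{tr}R\le r_n:=Cnp\log n/A$ and*
$$\big\|M_0-\tfrac{p-n}2I\big\|_F+\big|\operatorname{tr}M_0-\tfrac{n(p-n)}2\big|\le Cn\sqrt p\log^2n .$$

*(c) Up to an additive constant depending only on $n,p,h,\alpha_p$,*
$$\log Z(\alpha,W)=-\frac{p-n}2\log\det W-\sum_{l\le n}\alpha_l\log(w_l+h)+O(n^2\log n).$$
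*This also holds for $(\alpha+\frac12,W^{(i)})$, where $W^{(i)}=\operatorname{diag}(w_1^{(i)},\dots,w_n^{(i)})$.*

*Proof.* Under Haar measure, the upper right $n\times(p-n)$ block $\Gamma_{12}$ has density proportional to $\det(I-\Gamma_{12}\Gamma_{12}^T)^{-1/2}$ on $\|\Gamma_{12}\|<1$ (Eaton, 1989, Chapter 7). Given this block, invariance shows that $(z_1,\dots,z_n)=(W-R)^{1/2}O$ with $O$ Haar distributed. This proves (a).

Let $\mathsf P_0$ be the law under which the pairs $(\lambda_l,z_l)$, $l>n$, are independent, with $\lambda_l\sim\mathrm{InvGam}(\alpha_p-n/2,h/2)$ and $z_l\mid\lambda_l\sim N(0,\lambda_lI_n)$. Their posterior density relative to $\mathsf P_0$ is proportional to
$$\Psi(R)=1_{\{R<W\}}\det(I-W^{-1}R)^{-1/2}\int\prod_{l\le n}(o_l^TT_Ro_l)^{-\alpha_l}dO .$$
Moreover, $Z(\alpha,W)$ equals $(\det W)^{-(p-n)/2}\int\Psi\,d\mathsf P_0$ times a constant of the stated kind.

Lemma A.3 with $m=p$ and $j=n$ gives, with overwhelming probability,
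$$(a_p-a_n)\log(1+\operatorname{tr}R/h)\le Cnp\log n .$$
Hence $\operatorname{tr}R\le r_n$. This event also has $\mathsf P_0$-probability at least $1/2$, by Markov's inequality. On it,
$$1\le\Psi(R)/\Psi(0)\le(1-\operatorname{tr}R/w_n)^{-A-1}\le e^{Cn\log n}.$$
So $\log\int\Psi\,d\mathsf P_0=\log\Psi(0)+O(n\log n)$, and Lemma A.3 with $m=n$ gives (c). The argument applies to $W^{(i)}$ because $W\le W^{(i)}\le2W$.

On the same event, the posterior density relative to $\mathsf P_0$ is at most $e^{Cn\log n}$. Under $\mathsf P_0$, the matrix $2M_0$ is white Wishart with $p-n$ degrees of freedom. By F1 and chi-square tail bounds, the inequality in (b) fails with $\mathsf P_0$-probability at most $Ce^{-n\log^2n}$. This proves (b). ∎

Fix $R$ with $\operatorname{tr}R\le r_n$, and work in an eigenbasis of $T_R$. Its ordered eigenvalues satisfy $|t_a-w_a-h|\le r_n=o(1)$. Replacing $w$ by $t$ therefore changes $\gamma_k$ and $\Delta_k$ by factors $1+o(1)$. Let $P=P_R$ be the projection onto the last $n'=n-k$ coordinates, and let $P'=I-P$.

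A symmetric matrix $H$ has orthonormal coordinates $H_{aa}$ and $\sqrt2H_{ab}$, $a<b$. Let $\mathcal C_R$ be the operator that is diagonal in these coordinates, with entries
$$A\quad(a,b>k),\qquad\frac{At_a}{t_a-t_b}\quad(a\le k<b),\qquad0\quad(a,b\le k).$$
Define
$$\theta^2=\frac{n^2\log n}{A\gamma_k},\qquad\mathsf s^2=n(n+\Delta_k),\qquad\mathsf e=n(\varepsilon_n+n^{-1/30}\Delta_k).$$
Condition A5 gives $A\ge n^{9/4}\sqrt p$. For large $n$, it follows that
$$\theta\le n^{-1/30},\qquad A\theta\ge n\sqrt A,\qquad\varepsilon_n\mathsf s\le C\mathsf e.\tag{5}$$

**Lemma A.5.** *Conditionally on $\mathcal F$, the following hold.*

*(a) $\|\widetilde M-AP\|_F\le CA\theta$ with overwhelming probability, and $\mathbb E\|\widetilde M-AP\|_F^2\le CA\mathsf s^2$.*

*(b) $\|\operatorname{Cov}(\widetilde M)-\mathcal C_R\|_1+\|\mathbb E\widetilde M-AP\|_F^2\le CA\mathsf e$.*

*Proof.* Split $\widetilde M=M_1+M_2$ into the sums over $l\le k$ and $l>k$. Then $\|M_1\|_F\le\sum_{l\le k}g_l=O(n\sqrt p)$, both in $L^2$ and with overwhelming probability. Let $\rho$ be the Gram matrix of the unit vectors $u_l$, $l>k$, and let $\Pi$ project onto their span. Then
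$$\|M_2-A\Pi\|_F^2=\sum_{l>k}(g_l-A)^2+\sum_{l,m>k,\ l\ne m}g_lg_m\rho_{lm}^2.\tag{6}$$

*Step 1: a preliminary bound.* Put $O_2=(o_{k+1},\dots,o_n)$. Lemma A.3 with $m=n$ and $j=k$ gives, with overwhelming probability,
$$-\log\det\rho+\log\frac{\det(O_2^TT_RO_2)}{\prod_{b>k}t_b}\le\frac{Cn^2\log n}A .$$
Both terms are nonnegative. Since $\operatorname{tr}\rho=n'$, the bound on the first gives $\|\rho-I\|_F^2\le Cn^2\log n/A$.

Let $B$ be an orthonormal basis of the range of $\Pi$, so that $\det(O_2^TT_RO_2)=1/\det(B^TT_R^{-1}B)$. Let $q$ be the product of the squared cosines of the principal angles between $\Pi$ and $P$. The Cauchy–Binet formula gives
$$\det(B^TT_R^{-1}B)\prod_{b>k}t_b\le q+(1-q)t_{k+1}/t_k .$$
Hence $1-q\le C\theta^2$. At most $k$ of the angles are nonzero, so $\|\Pi-P\|_F\le C\theta$. Gamma tail bounds and (6) give $\|M_2-A\Pi\|_F\le CA\theta$. This proves the first claim of (a).

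*Step 2: rotating two rows.* Put $\Omega=T_R^{-1/2}\widetilde MT_R^{-1/2}=\sum_{l\le n}o_lo_l^T/(2\lambda_l)$. Given $\Lambda$, the density of $O$ is proportional to $\exp(-\sum_at_a\Omega_{aa})$. Under rotation of rows $a,b$ of $O$, the derivatives of $\Omega_{aa},\Omega_{bb},\Omega_{ab}$ are $2\Omega_{ab}$, $-2\Omega_{ab}$ and $\Omega_{bb}-\Omega_{aa}$. With $m_a=\mathbb E\widetilde M_{aa}$, integration by parts gives
$$\sigma_{ab}:=2\mathbb E\widetilde M_{ab}^2=\frac{t_am_b-t_bm_a}{t_a-t_b}\qquad(t_a\ne t_b).\tag{7}$$
By Step 1,
$$\sigma_{sb}=\frac{At_s}{t_s-t_b}(1+O(\theta))\qquad(s\le k<b).\tag{8}$$
In particular, $\mathbb E\|P'M_2P\|_F^2\le CAn\Delta_k$.

Let $\zeta=\operatorname{tr}(P'M_2)$. Expanding the squares gives
$$\|M_2-AP\|_F^2=\|M_2-A\Pi\|_F^2+2A\zeta .$$
On the event of Step 1, $\operatorname{tr}(P'M_2^2)=A\zeta(1+O(\theta))$ and $\|P'M_2P'\|_F^2\le\zeta^2\le C\theta A\zeta$. Hence $A\zeta=(1+O(\theta))\|P'M_2P\|_F^2$. Write $H^\circ=PHP+P'HP'$ for the block-diagonal part of $H$. We obtain
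$$\mathbb E\|(M_2-AP)^\circ\|_F^2\le\mathbb E\|M_2-A\Pi\|_F^2+CA\mathsf e.\tag{9}$$

*Step 3: rotating two columns.* Define $x_a=\sqrt A\,t_n/t_a$ and $y_l=\sqrt A\,t_n/c_l$ for indices above $k$, and set both to zero for indices up to $k$.

Fix distinct $l,m>k$ and condition on the other columns of $O$. Let $\mu_1,\mu_2$ be the eigenvalues of the compression of $T_R$ to the remaining plane, and put $\xi^2=(\mu_1-\mu_2)^2/(4\mu_1\mu_2)$. Twice the rotation angle in that plane, denoted by $\varphi$, has density proportional to $(1+\xi^2\sin^2\varphi)^{-A}$. Also
$$\rho_{lm}^2=\frac{\xi^2\sin^2\varphi}{1+\xi^2\sin^2\varphi}.$$

Integrating $\sin\varphi\cos\varphi$ by parts gives $2A\,\mathbb E[\rho_{lm}^2\cos^2\varphi]=\mathbb E\cos2\varphi\le1$. The bounds $2\varphi/\pi\le\sin\varphi\le\varphi$ on $[0,\pi/2]$ give $\mathbb E\sin^4\varphi\le C(1+A\xi^2)^{-2}$. Thus, conditionally,
$$2A\,\mathbb E\rho_{lm}^2\le1+C/(1+A\xi^2).$$
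Since $A\xi^2\ge A(c_l-c_m)^2/(4c_lc_m)\ge(y_l-y_m)^2/4$, equation (6) yields
$$\mathbb E\|M_2-A\Pi\|_F^2\le A\frac{n'(n'+1)}2+CA\mathcal N,\qquad\mathcal N=\mathbb E\sum_{k<l<m}\frac1{1+(y_l-y_m)^2}.\tag{10}$$
The trivial bound $\mathcal N\le n^2$, together with Step 2, proves the second claim of (a), also with $M_2$ in place of $\widetilde M$.

*Step 4: counting close pairs.* Call a pair $a\ne b$ ordinary if $a\vee b>k\vee k_0$. Only $O(1)$ pairs are not ordinary. Let $\nu_a(t)$ count the ordinary pairs $\{a,b\}$ with $|x_a-x_b|\le t$.

If both indices exceed $k\vee k_0$ and $t\ge1$, such a pair has $|w_a-w_b|\le Ctp/\sqrt A$. If just one does, then $|x_a-x_b|\ge c\sqrt A$. By (3), there are numbers $\omega_a$ with
$$\nu_a(t)\le\omega_at\quad(t\ge1),\qquad\Big(\sum_a\omega_a^2\Big)^{1/2}\le\bar\omega:=C\varepsilon_n/\log n.\tag{11}$$

Next,
$$\mathcal D:=\sum_{a,l}O_{al}^2(y_l-x_a)^2=At_n^2\Big\|T_R^{-1/2}\Big(\sum_{l>k}u_lu_l^T-P\Big)T_R^{-1/2}\Big\|_F^2 .$$
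Jensen's inequality in the $g_l$ gives $\mathbb E\mathcal D\le A^{-1}\mathbb E\|M_2-AP\|_F^2\le C\mathsf s^2$.

Let $b\mapsto b^*$ be the monotone matching of the $x_b$ with the $y_l$. It matches the $k$ zeros with each other. Put $\delta_b=|y_{b^*}-x_b|$. Since $(O_{al}^2)$ is doubly stochastic, $\sum_b\delta_b^2\le\mathcal D$, which is the Hoffman–Wielandt inequality.

For every pair, either $|x_a-x_b|\le4(\delta_a\vee\delta_b)$ or $|y_{a^*}-y_{b^*}|\ge|x_a-x_b|/2$. Therefore (11) and (5) give
$$\mathcal N\le C+C\,\mathbb E\sum_b\omega_b(1+\delta_b)\le C+C\bar\omega\mathsf s\le C\mathsf e .$$
Adding $M_1$ changes the left side of (9) by at most $C(\sqrt A\,\mathsf s\,n\sqrt p+n^2p)\le CA\mathsf e$. So (9) and (10) imply
$$\mathbb E\|(\widetilde M-AP)^\circ\|_F^2\le A\frac{n'(n'+1)}2+CA\mathsf e.\tag{12}$$

*Step 5: matching lower bounds.* For $a,b>k$, identity (7) gives
$$|\sigma_{ab}-A|\le\sqrt A\,\frac{|m_a-A|+|m_b-A|}{|x_a-x_b|}.$$
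We have $\sum_{b>k}(m_b-A)^2\le CA\mathsf s^2$. By (11) and a dyadic decomposition, the sum of $|\sigma_{ab}-A|$ over ordinary pairs $a,b>k$ with $|x_a-x_b|>1$ is at most $CA\mathsf s\bar\omega\log n\le CA\mathsf e$. The remaining pairs number at most $C+\sqrt n\,\bar\omega\le C\mathsf e$. Hence
$$\sum_{k<a<b}(A-\sigma_{ab})_+\le CA\mathsf e.\tag{13}$$

For the diagonal entries, put $r^2=\mathsf s/\bar\omega\ge1$. All but $C+\mathsf s\bar\omega$ indices $b$ satisfy $b>k\vee k_0$ and $\omega_b<1/r$. For these indices, $x_b\ge\sqrt A/2$ and no other $x_a$ lies within $r$ of $x_b$. Write $u_{al}$ for the $a$-th entry of $u_l$. Since $u_{bb^*}^2=O_{bb^*}^2y_{b^*}/x_b$, these indices satisfy
$$1-u_{bb^*}^2\le r^{-2}\sum_aO_{ab^*}^2(x_a-x_b)^2+2\delta_b/\sqrt A .$$
Also $\sum_{a,b}O_{ab^*}^2(x_a-x_b)^2\le4\mathcal D$. It follows that $\mathbb E\sum_{b>k}(1-u_{bb^*}^2)\le C\mathsf e$.

Let $f_l=(u_{al}^2)_{a\le n}$, a probability vector. The vector $f_{b^*}$ is within $2(1-u_{bb^*}^2)$ of the $b$-th coordinate vector. Conditioning on $O$, we obtain
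$$\operatorname{Cov}\big((\widetilde M_{aa})_{a\le n}\big)\ge A\,\mathbb E\sum_{l>k}f_lf_l^T,\qquad\Big\|\mathbb E\sum_{l>k}f_lf_l^T-P\Big\|_1\le C\mathsf e.\tag{14}$$

*Step 6: conclusion.* The law of $O$ is invariant under sign changes of its rows. The off-diagonal coordinates of $\widetilde M$ are therefore centered, and they are uncorrelated with each other and with the diagonal. The coordinates $s\le k<b$ are handled by (8).

Let $\mathcal B$ be the restriction of $\operatorname{Cov}(\widetilde M)-\mathcal C_R$ to block-diagonal matrices. By (13) and (14), its negative part has trace at most $CA\mathsf e$. By (12),
$$\operatorname{tr}\mathcal B+\|\mathbb E\widetilde M-AP\|_F^2\le CA\mathsf e .$$
These two bounds prove (b). ∎

### Proof of Lemma 3.1

Integrating out $\Lambda$ gives
$$\mathbb Ee^{\ell_i}=\pi^{-p/2}\Big(\prod_l\mathbb Eg_l^{1/2}\Big)\frac{Z(\alpha+\frac12,W^{(i)})}{Z(\alpha,W)}.$$
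By Lemma A.4(c), its logarithm equals a term free of $k$ plus
$$\sum_{s\le k}(A-\alpha_s)\log\frac{w_s^{(i)}+h}{w_s+h}+O(n^2\log n).$$
Each logarithm lies in $[0,\log2]$, and $n\alpha_k+n^3\log n=o(A)$. Summing over $i$ proves the first claim.

Let $L=\sum_i\ell_i$. Since $\operatorname{tr}M=\sum_{l\le n}g_l-h\operatorname{tr}(T_R^{-1}\widetilde M)+\operatorname{tr}M_0$, equation (4) gives
$$L=C_n+hA\sum_{b=k+1}^n\frac1{w_b+h}-\sum_{l=k+1}^ng_l+L'.$$
With overwhelming probability, the terms making up $L'$ are bounded as follows.

- Both $\sum_{s\le k}g_s$ and $\operatorname{tr}M_0-n(p-n)/2$ are $O(n\sqrt p\log^2n)$.
- The term $\frac n2\sum_{l\le n}\log(g_l/c_l)$ is $O(n^2\log n)$.
- The term $\frac n2\sum_{l>n}\{\log g_l-\mathbb E\log g_l-\log(c_l/h)\}$ is $O(n)$, by a Chernoff bound and $\operatorname{tr}R\le r_n$.
- The term $h\operatorname{tr}(T_R^{-1}\widetilde M)-hA\sum_{b>k}(w_b+h)^{-1}$ is $O(\sqrt n\,\|\widetilde M-AP_R\|_F/p+n\log n)$.

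Lemma A.5(a) and A5 now give $\mathbb EL'^2=o(An)$. Thus
$$\mathbb EL=C_n+Ak+o(A),\qquad\operatorname{Var}L=An(1+o(1)).\tag{15}$$
This proves the second claim. The same bounds and (5) show that $|L-\mathbb EL|\le CA\theta$ with overwhelming probability. ∎

### Proof of Lemma 3.2

Put $B_i=v_iv_i^T-I/n$, so that $\ell_i=L/n-\langle B_i,M\rangle$. Since $\sum_iB_i=0$,
$$\sum_i\operatorname{Var}\ell_i=\frac1n\operatorname{Var}L+\sum_i\langle B_i,\operatorname{Cov}(M)B_i\rangle.\tag{16}$$
For symmetric $H$, the fourth moments of a uniform unit vector give $E_V\sum_i\langle B_i,H\rangle^2\le2\|H\|_F^2/n$. Hence every self-adjoint operator $\mathcal K$ satisfies
$$E_V\sum_i|\langle B_i,\mathcal KB_i\rangle|\le2\|\mathcal K\|_1/n.\tag{17}$$

On $\{\operatorname{tr}R\le r_n\}$, the matrix $D_RP_RD_R$ is obtained by applying to $T_R$ a fixed scalar function with Lipschitz constant $C/(p\gamma_k)$. Such a matrix function has the same Lipschitz constant in the Frobenius norm. Together with Lemma A.4, this gives
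$$M=D_R(\widetilde M-AP_R)D_R+\bar M+\Xi.\tag{18}$$
Here $\bar M$ is nonrandom and $\Xi$ is $\mathcal F$-measurable. With overwhelming probability,
$$\|\Xi\|_F\le CAr_n/(p\gamma_k)+Cn\sqrt p\log^2n\le Cn^{7/6}\sqrt p\log^2n=o(\sqrt{An}).$$

By Lemma A.5(b), the covariance of $\mathbb E[M\mid\mathcal F]$ has trace at most $CA\mathsf e+o(An)$. Since $\|D_R-I\|\le C/p$, dropping $D_R$ changes the conditional covariance by at most $CA\mathsf s^2/p=o(An\Delta_k)$ in trace norm. The law of total covariance gives
$$\big\|\operatorname{Cov}(M)-\mathbb E[\mathcal C_R1_{\{\operatorname{tr}R\le r_n\}}]\big\|_1\le An\{C\varepsilon_n+o(\Delta_k)\}.\tag{19}$$

For fixed $R$, the matrix $V$ is still Haar distributed in the eigenbasis of $T_R$. In that basis,
$$\frac1A\sum_i\langle B_i,\mathcal C_RB_i\rangle=n-2k-\frac{n-k}n+\sum_i\Big(\sum_{s\le k}v_{is}^2\Big)^2+2\sum_{s\le k<b}\frac{t_s}{t_s-t_b}\sum_iv_{is}^2v_{ib}^2 .$$
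The sum of squares has mean $O(1/n)$. Representing two Haar columns by Gaussian vectors shows that $E_V|n\sum_iv_{is}^2v_{ib}^2-1|\to0$. The right side is therefore $n-2k-1+2\Delta_k+o(\Delta_k)$ in $L^1$, uniformly in $R$. Combining this with (15), (16), (17) and (19) proves the lemma. ∎

### Proof of Theorem 3.3

Put $\mathcal W(k)=\mathrm{WAIC}(k)/(2A)$. Lemmas 3.1 and 3.2 give
$$\mathcal W(k)=C_n+2(\Delta_k-k)-\sum_{s\le k}G_s+o_p(\Delta_k)+O_p(\varepsilon_n),$$
and $\varepsilon_n=o(\sqrt{p/n})$ by A5. By Lemmas A.1 and A.2, for $k\le k_0$,
$$\mathcal W(k_0+1)-\mathcal W(k)\le2\sqrt{p/n}\,(1+o_p(1))-2n(\sqrt{c_*}+o_p(1)),\tag{20}$$
with equality for $k=k_0$. For $2\le j\le K-k_0$,
$$\mathcal W(k_0+j)-\mathcal W(k_0+j-1)=\frac{n^{5/6}}{\sqrt p}\Big\{\frac{2p}{n^{4/3}}(1+o_p(1))-\mathcal G_{n,j}\Big\},\tag{21}$$
where the $\mathcal G_{n,j}$ converge jointly to the positive gaps $\mathcal A_{j-1}-\mathcal A_j$.

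If $\limsup p/n^3<c_*$, then (20) excludes every $k\le k_0$. With high probability, the increments (21) are all negative when $p\prec n^{4/3}$ and all positive when $p\succ n^{4/3}$. This proves parts 1 and 3.

Part 2 follows from (21) by the continuous mapping theorem. The limiting minimizer is almost surely unique: the Airy$_1$ process has a two-point correlation density, so no two of its points lie at a prescribed distance.

If $\liminf p/n^3>c_*$, then (20) with $k=k_0$ and (21) are positive with high probability, so $\hat k\le k_0$. If also $a_n\ge n^{2+\kappa}p$, then $\varepsilon_n\to0$. For $2\le k\le k_0$, Lemma A.2(a) then gives
$$\mathcal W(k)-\mathcal W(k-1)=2d_k-G_k+o_p(1)\le-\tfrac12+o_p(1).$$
This proves part 4. ∎

### Proof of Theorem 3.4 and Corollary 3.5

Let $M_r,L_r$ be the values of $M,L$ at draw $r$, and put $H_r=M_r-\mathbb EM$. Since $N\le n^C$, equation (18), Lemma A.5(a) and the proof of Lemma 3.1 give, with high probability,
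$$\max_{r\le N}\big(\|H_r\|_F+|L_r-\mathbb EL|\big)\le CA\theta .$$
Standard moment bounds for Gaussian quadratic forms imply $E_V|\langle B_i,H\rangle|^q\le C_q(\|H\|_F/n)^q$. Taking $q$ large and using (5),
$$\sum_i\max_{r\le N}|\ell_{ir}-\mathbb E\ell_i|=O_p(N^{1/q}A\theta)=o_p(A).$$
The logarithm of an average of exponentials lies between the smallest and largest exponent. The fit term of $\widehat{\mathrm{WAIC}}_\beta$ is therefore $-2\mathbb EL+o_p(A)$.

For the penalty, let $\mathcal Y=\sum_i(\ell_i-\mathbb E\ell_i)^2$. Given the data, the mean absolute error of $\sum_i\hat\sigma_i^2$ is at most $C(\mathbb E\mathcal Y^2/N)^{1/2}$. With overwhelming probability,
$$\mathcal Y\le\|M-\mathbb EM\|_F^2+(L-\mathbb EL)^2/n\le CA^2\theta^2 .$$
Also $\mathbb E\mathcal Y=O_p(An\Delta_k)$ by Lemma 3.2, and $\gamma_k^{-1}\le Cn^{2/3}\Delta_k\log n$. Hence $\mathbb E\mathcal Y^2=O_p(A^2\Delta_k^2n^{11/3}\log^2n)$. Since $N\ge n^4$, the Monte Carlo error is $o_p(A\Delta_k)$.

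As $\varepsilon_n\to0$, Lemmas 3.1 and 3.2 now give, for $0<\beta\le1$,
$$\frac{\widehat{\mathrm{WAIC}}_\beta(k)}{2A}=C_n-k+2\beta(\Delta_k-k)+o_p(1+\beta\Delta_k).$$
By Lemma A.1(c), the part after $C_n$ equals $\sum_{s\le k}(2\beta d_s-1)+o_p(1)$ for $k\le k_0$. For $k>k_0$, it tends to infinity in probability whenever $\beta\succ\sqrt{n/p}$. The $d_s$ are nondecreasing, so $\beta=1$ gives Theorem 3.4 and $\beta\to0$ gives Corollary 3.5. ∎
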